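# Counting Acceptances in the Regret Analysis of Risk-Aware Millimeter Wave Beam Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Va, Shimizu, Bansal, and Heath proposed a beam training algorithm in which the choices of an upper confidence bound (UCB) rule are randomly rejected and replaced. Their main theorem bounds its regret logarithmically, using a triple-sum UCB analysis and a second concentration argument for the rejections. In this paper, we give a shorter proof. We count only the accepted choices, for which the rejection mechanism is irrelevant, and recover the rejected ones from an exact identity. This yields the theorem at every horizon and lowers its leading constant from about 20.9 to 8. We also examine the loss from rejecting optimal beam pairs, which the original analysis does not count. The stated bound cannot cover this loss in general, but the loss is bounded independently of the horizon.

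## I. Introduction

A millimeter wave base station can reduce its training overhead by learning which beam pairs are likely to be strongest at a given position. Va *et al.* [1] treat this task as a multiple-play bandit problem. Their greedy algorithm trains the pairs with the largest UCB indices. Their risk-aware algorithm may also reject such a pair and train another in its place. The main theoretical result, [1, Theorem 2], quantifies the cost of rejection.

The proof in [1] counts how often a suboptimal pair is *selected*. A selection need not produce a sample, so the proof must show that many selections give many samples with high probability. This takes an inflated sampling threshold, a multiplicative Chernoff bound tuned with $\delta=(\sqrt5-1)/2$, and an extra failure event inside a triple sum. None of these is needed if one counts how often the pair is *accepted*, because every acceptance produces a sample.

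This paper makes the following contributions.

- We prove [1, Theorem 2] with no tail estimate for the rejections and no triple sum. The same argument gives [1, Theorem 1], the bound without rejection.
- We allow the artificial initial observations that the algorithms use. The proofs in [1] treat these as genuine samples.
- We bound the loss from rejecting optimal pairs. This complement is not used in the proof of the main theorem.

The individual tools are known. The confidence argument is that of UCB1 [2], with one union bound per arm as in [3, Ch. 2]. Matching chosen arms to optimal arms comes from Kveton *et al.* [4], [5]. Without rejection, [4] also obtains a better dependence on the number of plays. Converting between attempts and observations in expectation is a form of Wald's identity. It is used for cascading bandits in [5], and Liu *et al.* [6] develop it as *triggering probability equivalence*. That technique is the closest precedent for our key step.

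Another related line of work studies censored feedback. Guinet *et al.* [7] obtain UCB bounds that scale inversely with the observation probabilities and, like [1], control the number of observations by concentration. Their model has a single play and no replacement. We know of no proof of [1, Theorem 2] other than the original one.

Section II sets out the model, Section III states and discusses the results, and Section IV concludes. The proofs are in the appendices.

## II. System and Regret Model

This section recalls the algorithm and assumptions of [1] and makes its regret accounting explicit.

### A. Risk-aware greedy UCB algorithm

Let $\mathcal B$ be the finite set of beam pairs on which the algorithm runs, and let $B_{\rm tr}<|\mathcal B|$ be the training budget. The ideal reward $x_{j,t}\in\{0,1\}$ indicates whether pair $j$ is strongest in round $t$. Its mean is $p_j$, written $P_{\rm opt}(j)$ in [1].

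The $B_{\rm tr}$ pairs with the largest means form the set $\mathcal S^\star$ of *optimal* pairs. Throughout, $i$ ranges over $\mathcal S^\star$ and $\ell$ over $\mathcal B\setminus\mathcal S^\star$. As in [1], the gaps $\Delta_{\ell,i}=p_i-p_\ell$ are positive.

Each pair starts with one artificial observation, equal to 0 or 1. At the start of round $t$, pair $j$ has $T_j(t)\in\{1,\dots,t\}$ observations, whose average is $\hat p_j(t)$. Its index is

$$
U_j(t)=\hat p_j(t)+c_j(t),\qquad c_j(t)=\sqrt{2\log (t)/T_j(t)}.
$$

The training set $\mathcal S_t$ is filled in $B_{\rm tr}$ successive *slots*. A pair is *available* until it is placed in a slot. The *candidate* of a slot is an available pair with the largest index. If accepted, it occupies the slot. If rejected, an available replacement occupies the slot. Once all slots are filled, each $j\in\mathcal S_t$ is trained and gains the observation $x_{j,t}$.

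We use the three assumptions of [1, Theorem 2].

1. *Ideal rewards.* Given everything that precedes the training in round $t$, the reward $x_{j,t}$ has mean $p_j$. Rewards of different pairs may be dependent.
2. *Constant rejection probabilities.* Given everything that precedes the decision, candidate $j$ is accepted with probability $\zeta_j>0$.
3. *Replacement gaps.* The replacement of a suboptimal candidate $\ell$ has mean at least $\tilde p_\ell$, and $\tilde\Delta_{\ell,i}=p_i-\tilde p_\ell\ge0$. In [1], the gap of the replacement is exactly $\tilde\Delta_{\ell,i}$.

### B. Quantifying regret

In each round, give every slot a distinct optimal pair as its *partner*. A slot occupied by an optimal pair gets that pair. The other slots get the members of $\mathcal S^\star\setminus\mathcal S_t$, in any order. The *loss* of a slot is the mean of its partner minus the mean of its occupant, and it lies in $[0,1]$. Summing the losses gives

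$$
R[n]=\mathbb E\sum_{t=1}^n\Big(\sum_{i\in\mathcal S^\star}p_i-\sum_{j\in\mathcal S_t}p_j\Big)=R_2[n]+R_\star[n],
$$

where $R_2$ collects the slots with a suboptimal candidate and $R_\star$ those with an optimal candidate.

The regret analyzed in [1, Appendix B] is $R_2$: a charge is made only when the UCB rule selects a suboptimal pair instead of an optimal one. It equals $R$ if optimal candidates are never replaced by suboptimal pairs. Section III-B treats $R_\star$ and shows that the theorem must be read with this accounting.

## III. Regret Analysis

We first bound $R_2$ and then turn to $R_\star$. Both parts use the following form of Hoeffding's inequality, proved in Appendix A. The factor $e^2$ pays for the artificial observation.

**Lemma 1.** *For every pair $j$, integer $s\ge1$, real $\epsilon\ge0$, and either choice of sign,*

$$
\mathbb P\big[\exists t:\ T_j(t)=s,\ \pm(\hat p_j(t)-p_j)\ge\epsilon\big]\le e^{2-2s\epsilon^2}.
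$$

### A. Regret from suboptimal candidates

**Theorem 1.** *Under Assumptions 1–3, for every $n\ge1$,*

$$
R_2[n]\le\sum_{\ell,i}\Big(\frac{8\log n}{\Delta_{\ell,i}^2}+4\Big)\Big(\Delta_{\ell,i}+\frac{1-\zeta_\ell}{\zeta_\ell}\tilde\Delta_{\ell,i}\Big).\tag{1}
$$

*Moreover, with $\delta=(\sqrt5-1)/2$,*

$$
R_2[n]\le\frac{8\log n}{\delta^2}\,K+\Big(1+\frac{\pi^2}{2}\Big)W,\tag{2}
$$

*where*

$$
K=\sum_{\ell,i}\Big(\frac1{\Delta_{\ell,i}}+\frac{(1-\zeta_\ell)\tilde\Delta_{\ell,i}}{\zeta_\ell\Delta_{\ell,i}^2}\Big),\qquad
W=\sum_{\ell,i}\big(\zeta_\ell\Delta_{\ell,i}+(1-\zeta_\ell)\tilde\Delta_{\ell,i}\big).
$$

The proof is in Appendix B. Inequality (2) is [1, Theorem 2]. When every $\zeta_j=1$, we have $R=R_2$, and (1) implies [1, Theorem 1] because $4<1+\pi^2/3$.

The two factors in (1) reflect the proof. The first bounds the expected number of acceptances of $\ell$ while its index is at least that of $i$, and it does not involve $\zeta_\ell$. The second is the price of one acceptance together with the $(1-\zeta_\ell)/\zeta_\ell$ rejections that accompany it on average. In particular, the factor $1/\delta^2$ is not a cost of risk-awareness.

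### B. Regret from optimal candidates

The replacement rule in [1, Algorithm 2] picks an available pair with the largest $\hat p_j(t)$. Under this rule, (2) can fail if $R_2$ is replaced by $R$.

To see this, take two pairs with $p_1=3/4$ and $p_2=1/4$, and give them the artificial observations 0 and 1, respectively. Let $B_{\rm tr}=1$, $\zeta_1=1/4000$, $\zeta_2=1$, and $n=2000$. With probability at least $1-n\zeta_1=1/2$, pair 1 is never accepted. In that case $\hat p_1=0<\hat p_2$ throughout, and pair 2 is trained in every round. Hence $R[n]\ge500$, while the right side of (2) is less than $42\log n+3<323$.

The next result, proved in Appendix C, shows that such a failure is temporary.

**Theorem 2.** *Suppose in addition that each replacement maximizes $\hat p_j(t)$ over the available pairs. With $\Delta_{\min}=\min_{\ell,i}\Delta_{\ell,i}$, for every $n\ge1$,*

$$
R_\star[n]\le C:=\frac{15}{\Delta_{\min}^2}\Big(|\mathcal B\setminus\mathcal S^\star|+\sum_i\frac{1-\zeta_i}{\zeta_i}\Big).
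$$

*Consequently, $R[n]$ is at most the right side of (2) whenever $6K\log n\ge C$.*

## IV. Conclusions

The regret bound for risk-aware greedy UCB follows from the ordinary UCB count, applied to acceptances, and one identity between expectations. The same two tools show that rejecting optimal pairs adds only a constant. Like [1], our analysis assumes ideal rewards and constant rejection probabilities. It does not cover the practical reward signal or the adaptive risk estimates used in the simulations there.

## Appendix A: Proof of Lemma 1

We use two classical facts.

- Hoeffding's lemma [8]: if $x\in[0,1]$ has mean $p$, then $\mathbb E e^{\lambda(x-p)}\le e^{\lambda^2/8}$ for all real $\lambda$.
- Ville's inequality [9]: a nonnegative supermartingale satisfies $\mathbb P[\exists t: Z_t\ge a]\le\mathbb E[Z_1]/a$ for all $a>0$.

Put $\lambda=\pm4\epsilon$ and

$$
Z_t=\exp\big\{T_j(t)\big(\lambda(\hat p_j(t)-p_j)-\lambda^2/8\big)\big\}.
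$$

Round $t$ multiplies $Z_t$ by $e^{\lambda(x_{j,t}-p_j)-\lambda^2/8}$ if $j$ is trained, and leaves it unchanged otherwise. Thus $Z_t$ is a supermartingale, and $Z_1\le e^{|\lambda|-\lambda^2/8}\le e^2$. On the event in the lemma, some $Z_t$ is at least $e^{2s\epsilon^2}$. Ville's inequality gives the claim. ∎

## Appendix B: Proof of Theorem 1

Consider the slots in rounds $t\le n$ in which $\ell$ is the candidate and $U_\ell(t)\ge U_i(t)$. Let $A_{\ell,i}$ count those where $\ell$ is accepted, and $Q_{\ell,i}$ those where it is rejected.

The partner of a slot is available when that slot is filled, so its index is at most that of the candidate. Therefore

$$
R_2[n]\le\sum_{\ell,i}\big(\Delta_{\ell,i}\,\mathbb E A_{\ell,i}+\tilde\Delta_{\ell,i}\,\mathbb E Q_{\ell,i}\big).\tag{3}
$$

*Rejections.* Whether a slot counts toward $A_{\ell,i}+Q_{\ell,i}$ is determined before its acceptance decision. Conditioning slot by slot gives $\mathbb E A_{\ell,i}=\zeta_\ell\,\mathbb E[A_{\ell,i}+Q_{\ell,i}]$, that is,

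$$
\mathbb E Q_{\ell,i}=\frac{1-\zeta_\ell}{\zeta_\ell}\,\mathbb E A_{\ell,i}.\tag{4}
$$

*Acceptances.* Fix $\ell$ and $i$. Call round $t$ *bad* if $\hat p_\ell(t)>p_\ell+c_\ell(t)$ or $\hat p_i(t)<p_i-c_i(t)$. Apply Lemma 1 with $\epsilon=\sqrt{2\log(t)/s}$ and sum over $s\le t$. Round $t$ is then bad with probability at most $2e^2t^{-3}$, so the expected number of bad rounds is at most

$$
2+2e^2\sum_{t\ge3}t^{-3}\le2+e^2/4<4.
$$

In any other round $t\le n$ with $U_\ell(t)\ge U_i(t)$, we have

$$
p_i\le U_i(t)\le U_\ell(t)\le p_\ell+2c_\ell(t),
$$

and hence $1\le T_\ell(t)\le8\log(n)/\Delta_{\ell,i}^2$. Pair $\ell$ is accepted at most once per round, and each acceptance increases $T_\ell$. It follows that

$$
\mathbb E A_{\ell,i}\le\frac{8\log n}{\Delta_{\ell,i}^2}+4.\tag{5}
$$

Substituting (4) and (5) into (3) proves (1).

*The form (2).* For $n\ge2$ we have $4\le6\log(n)/\Delta_{\ell,i}^2$, so (1) gives

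$$
R_2[n]\le14K\log n.\tag{6}
$$

This implies (2), since $8/\delta^2>20$.

For $n=1$, let $\nu=\min_\ell\big(\zeta_\ell p_\ell+(1-\zeta_\ell)\tilde p_\ell\big)$. Given that a slot has a suboptimal candidate, the expected mean of its occupant is at least $\nu$. The partners are distinct and have means at least $\nu$, so $R_2[1]\le\sum_i(p_i-\nu)$. This sum is the part of $W$ that belongs to the minimizing $\ell$, and (2) follows. ∎

## Appendix C: Proof of Theorem 2

Let $\epsilon=\Delta_{\min}/2$. In round $t$, call $\ell$ *misjudged* if $\hat p_\ell(t)\ge p_\ell+\epsilon$, and call $i$ misjudged if $\hat p_i(t)\le p_i-\epsilon$. A pair is trained at most once at each value of its counter. By Lemma 1, the expected number of times a given pair is trained while misjudged is therefore at most

$$
\sum_{s\ge1}e^{2-2s\epsilon^2}\le\frac{e^2}{2\epsilon^2}\le M:=\frac{15}{\Delta_{\min}^2}.
$$

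A slot contributes to $R_\star$ only if an optimal candidate $i$ is rejected and replaced by a suboptimal $\ell$, and it then contributes at most 1. Since $i$ is still available, $\hat p_\ell(t)\ge\hat p_i(t)$. Thus $\ell$ is trained while misjudged, or $i$ is rejected while misjudged.

For each $\ell$, the first case occurs at most $M$ times in expectation. Whether $i$ is misjudged is determined before the acceptance decision. The argument for (4) therefore shows that, for each $i$, the second case occurs at most $M(1-\zeta_i)/\zeta_i$ times in expectation. Summing gives $R_\star[n]\le C$.

Finally, if $6K\log n\ge C$, then $n\ge2$, and (6) yields $R[n]\le20K\log n\le 8K\log(n)/\delta^2$. ∎
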